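\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\vt}{\boldsymbol{t}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\snr}{\mathsf{snr}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\mi}{\mathbb{I}}
\DeclareMathOperator{\kl}{\mathbb{D}}
\DeclareMathOperator{\cov}{Cov}

\title{The Worst-Case Capacity Loss\\of Non-Uniform Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity loss caused by mapping $M$ equiprobable symbols to the $n$ inputs of a memoryless channel is studied. For $M\ge3$ and every channel without cost constraint, some mapping is shown to lose at most a fraction $n/(eM\log(M/e))$ of the capacity. The worst relative and absolute losses over these channels are determined with their leading constants as $M\to\infty$, uniformly in $3\le n\le eM$. For fixed $n\ge3$, both have order $1/(M\log M)$. With an average cost constraint and $2\le n\le M$, the worst loss is instead $(n/e+\log M+O(1))/M$. The worst-case relative entropy of optimal $M$-type approximation is computed exactly. For the Gaussian channel at any fixed signal-to-noise ratio, $O(\log M)$ equidistant signal points are shown to achieve a gap of $O(1/(M\sqrt{\log M}))$.
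\end{abstract}

\section{Introduction}

Many good codes produce uniformly distributed symbols, while the capacity of a discrete input memoryless channel (DIMC) may require a non-uniform probability mass function (pmf). Gallager \cite[p.~208]{gallager} reconciles the two by mapping $M$ equiprobable symbols to the $n$ channel inputs. The pmfs obtained in this way are the $M$-type pmfs, whose entries are multiples of $1/M$. Since the code operates on the $M$ symbols, one wants $M$ to be small.

B\"ocherer \cite{bocherer} bounds the resulting gap to capacity by the relative entropy $\kl(\vd\Vert\vt)$ between the $M$-type pmf $\vd$ and a capacity-achieving pmf $\vt$. He minimizes it by a greedy algorithm and proves that the minimum is at most $1/(t_{\min}M)$, where $t_{\min}$ is the least positive entry of $\vt$. B\"ocherer and Geiger \cite[Prop.~4]{bg} improve this, for $n\le M$, to
\begin{align}
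\log\Bigl(1+\frac{n}{2t_{\min}M^2}\Bigr).\label{eq:bg}
\end{align}
Both bounds deteriorate without limit as $t_{\min}\to0$. Mondelli, Hassani and Urbanke \cite[Sec.~III]{mhu} bound the gap in terms of variational distance and alphabet sizes. The best channel-independent bound known to us is $\log(1+(n-1)/M)$. It follows by taking for $\vd$ the empirical pmf of $M$ independent samples from $\vt$, see \cite{paninski}. For uniform inputs on binary-input channels, the worst relative loss is known to be about $5.8\%$ \cite{sf}.

Two questions remain.
\begin{itemize}
\item[Q1] How much capacity does the best mapping lose on the worst channel with $n$ inputs?
\item[Q2] How can we construct a mapping that meets this guarantee?
\end{itemize}

Our main result answers Q1. Let $C$ be the capacity of a DIMC without cost constraint and $C_M$ the largest rate of an $M$-type input. For $M\ge3$ we prove
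\begin{align}
C-C_M\le\frac{nC}{eM\log(M/e)}.\label{eq:main}
\end{align}
This bound does not involve $t_{\min}$, it is proportional to $C$, and it decays faster than $1/M$. As $M\to\infty$, uniformly in $3\le n\le eM$, we show that the worst relative and absolute losses are asymptotic to
\begin{align*}
\frac{n-2}{eM\log M}\quad\text{and}\quad
\frac{\max_{2\le k\le n}(n-k)\log k}{eM\log M},
\end{align*}
respectively. The worst channels depend on $M$, as they must by \eqref{eq:bg}. No argument that passes through $\kl(\vd\Vert\vt)$ for arbitrary $\vt$ can give these rates: we compute the worst case of its minimum exactly, and it has order $1/M$ for fixed $n\ge2$.

For Q2, we show that a known unbiased rounding procedure achieves \eqref{eq:main} in expectation. It takes $O(n)$ operations and needs only $\vt$. The new ingredient is an inequality that charges the rounding loss to the information carried by the individual inputs.

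Sec.~\ref{sec:problem} formulates the problem. Sec.~\ref{sec:round} analyzes the rounding, and Sec.~\ref{sec:rate} derives the sharp rates. Sec.~\ref{sec:other} treats relative entropy and cost constraints. In Sec.~\ref{sec:awgn}, we answer the question on the additive white Gaussian noise (AWGN) channel with which \cite{bocherer} closes.

\section{Problem Statement}\label{sec:problem}
\subsection{Worst-Case Loss}
Logarithms are natural. From here on, constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless we say otherwise. A DIMC consists of probability measures $W_1,\dotsc,W_n$ on an arbitrary measurable output space. An input pmf $\vd$ gives the output distribution $\vd W=\sum_id_iW_i$ and the mutual information $\mi(\vd)$. We write $C=\max_{\vd}\mi(\vd)$, and $C_M$ for the maximum over $M$-type pmfs. Our aim is to determine
\begin{align*}
G(n,M)=\sup(C-C_M),\quad
\rho(n,M)=\sup\frac{C-C_M}{C},
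\end{align*}
where the suprema are over all DIMCs with $n$ inputs and $C>0$.

\subsection{The Gap as a Relative Entropy}
Fix a target pmf $\vt$ and discard the inputs with $t_i=0$. Let $q=\vt W$ and let $L_i$ be the density of $W_i$ with respect to $q$. Then $\sum_it_iL_i=1$, so $L_i\le1/t_i$. With the convex function
\begin{align*}
F(x)=x\log x-x+1,\qquad 0\le F(x)\le(x-1)^2,
\end{align*}
we have
\begin{align}
D_i:=\kl(W_i\Vert q)&=\int F(L_i)\,dq\le\log\frac1{t_i},\label{eq:Di}\\
\kl(\vd W\Vert q)&=\int F\Bigl(\sum_id_iL_i\Bigr)dq,\label{eq:out}\\
\mi(\vd)&=\sum_id_iD_i-\kl(\vd W\Vert q).\label{eq:identity}
\end{align}
By data processing, $\kl(\vd W\Vert q)\le\kl(\vd\Vert\vt)$, which vanishes to second order at $\vd=\vt$. Hence \eqref{eq:identity} gives the familiar optimality condition: if $\vt$ achieves capacity, then $D_i=C$ on its support, and
\begin{align}
C-\mi(\vd)=\kl(\vd W\Vert q)\label{eq:gap}
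\end{align}
for all $\vd$ on that support. Conversely, if $\vt$ has full support and all $D_i$ are equal, then $\vt$ achieves capacity.

\section{Unbiased $M$-type pmf}\label{sec:round}
\subsection{Algorithm}
We use the pivotal method of Deville and Till\'e \cite{dt}, also known as dependent rounding \cite{srinivasan}.

\medskip
\noindent\textbf{Algorithm 1.}\\[-0.2cm]
\rule{\columnwidth}{1pt}\\
Set $\vc\leftarrow M\vt$.\\
\textbf{while} $\vc$ has non-integer entries\\
\hspace*{1em}Let $c_i,c_j$ be the first two of them.\\
\hspace*{1em}$a\leftarrow\min\{\lceil c_i\rceil-c_i,\;c_j-\lfloor c_j\rfloor\}$.\\
\hspace*{1em}$b\leftarrow\min\{c_i-\lfloor c_i\rfloor,\;\lceil c_j\rceil-c_j\}$.\\
\hspace*{1em}Draw $\delta=a$ with probability $\frac b{a+b}$, else $\delta=-b$.\\
\hspace*{1em}$(c_i,c_j)\leftarrow(c_i+\delta,\;c_j-\delta)$.\\
\textbf{end while}\\
Output $\vd=\vc/M$.\\[-0.2cm]
\rule{\columnwidth}{1pt}
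\medskip

The entries of $\vc$ always sum to $M$, so there is never exactly one non-integer entry. Entries with $t_i=0$ stay zero and are omitted below. Let $\theta_i$ be the fractional part of $Mt_i$ and define
\begin{align*}
v_i&=\frac{\theta_i(1-\theta_i)}{M^2}\le\frac1{4M^2},\qquad
r_i=t_i\log\Bigl(1+\frac{v_i}{t_i^2}\Bigr),\\
\beta_i&=\begin{cases}
10v_i,&t_i\ge e^{-2},\\
\max\Bigl\{10v_i,\dfrac{r_i}{\log(1/(et_i))}\Bigr\},&t_i<e^{-2}.
\end{cases}
\end{align*}
If $Mt_i\le1$, then $r_i=t_i\log(1/(Mt_i))$. If $Mt_i>1$, then $r_i\le v_i/t_i\le1/(4M)$. In both cases,
\begin{align}
r_i\le\frac1{eM}.\label{eq:ri}
\end{align}

\begin{proposition}\label{prop:round}
For every target pmf $\vt$, every $M\ge1$ and every DIMC, the output of Algorithm~1 satisfies
\begin{align*}
\mi(\vt)-\E\mi(\vd)\le\min\Bigl\{\sum_i\beta_iD_i,\;\sum_ir_i\Bigr\}.
\end{align*}
\end{proposition}
By Jensen's inequality, $\sum_ir_i\le\log(1+\sum_i1/(4t_iM^2))$. Thus the proposition improves on the gap bound \eqref{eq:bg} for every channel. The first term of the minimum is the one that leads to \eqref{eq:main}.

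\subsection{Proof of Proposition~\ref{prop:round}}
The first of our two lemmas collects standard properties of the rounding.
\begin{lemma}\label{lem:basic}
We have $\E\vd=\vt$, and $d_i$ has variance $v_i$. The numbers $w_{ij}=-\cov(d_i,d_j)$, $i\ne j$, satisfy
\begin{align}
w_{ij}\ge0,\qquad\sum_{j\ne i}w_{ij}=v_i.\label{eq:w}
\end{align}
Moreover, $M\sum_{i\le k}d_i\le\lceil M\sum_{i\le k}t_i\rceil$ for every $k$.
\end{lemma}
\begin{proof}
In each step, $\delta$ has conditional mean zero, and every $c_i$ stays between $\lfloor Mt_i\rfloor$ and $\lceil Mt_i\rceil$. This determines the mean and the variance of $d_i$. A step on the pair $i,j$ lowers the conditional mean of $c_ic_j$ by $\E\delta^2$, and it preserves the conditional mean of every other product of two distinct entries. Hence $w_{ij}\ge0$. The equality in \eqref{eq:w} holds because $\sum_jd_j$ is constant.

The sum $c_1+\dotsb+c_k$ does not change as long as two of its terms are non-integer. After that, at most one term can change, and it ends at one of its two neighboring integers.
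\end{proof}

The second lemma is the key step. It starts with a use of Jensen's inequality that is familiar from channel resolvability \cite{hou}. For uniform $\vt$ and uniformly random subsets of the inputs, a sharp entropy inequality of a related kind is due to Bristiel and Caputo \cite[Thm.~1.1]{bc}. Here $\vt$ is arbitrary and each input has its own coefficient.
\begin{lemma}\label{lem:key}
Let $L_1,\dotsc,L_n\ge0$ be numbers with $\sum_it_iL_i=1$, and let $S=\sum_id_iL_i$. Then
\begin{align*}
\E F(S)\le\sum_i\beta_iF(L_i).
\end{align*}
\end{lemma}
\begin{proof}
Since $\E S=1$, we have $\E F(S)=\sum_iL_i\E[d_i\log S]$, where terms with $L_i=0$ are read as zero. By \eqref{eq:w},
\begin{align*}
\E[d_iS]=t_i+\cov(d_i,S)=t_i+\sum_{j\ne i}w_{ij}(L_i-L_j).
\end{align*}
Jensen's inequality under the probability weight $d_i/t_i$ gives $\E F(S)\le\sum_iB_i$, where
\begin{align*}
B_i=t_iL_i\log\Bigl(1+\frac1{t_i}\sum_{j\ne i}w_{ij}(L_i-L_j)\Bigr).
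\end{align*}
Let $A=\{i\colon L_i\le e^2\}$. Then
\begin{align*}
\sum_{i\in A}B_i
&\overset{\text{(a)}}\le\sum_{i\in A}\sum_{j\ne i}w_{ij}L_i(L_i-L_j)\\
&\overset{\text{(b)}}\le\sum_{i,j\in A,\;i<j}w_{ij}(L_i-L_j)^2\\
&\overset{\text{(c)}}\le2\sum_{i\in A}v_i(L_i-1)^2
\overset{\text{(d)}}\le10\sum_{i\in A}v_iF(L_i).
\end{align*}
Step (a) uses $\log(1+x)\le x$. In (b), we drop the terms with $j\notin A$, which are non-positive, and combine the others in pairs. Step (c) uses $(L_i-L_j)^2\le2(L_i-1)^2+2(L_j-1)^2$ and \eqref{eq:w}. For (d), note that
\begin{align*}
\frac{F(x)}{(x-1)^2}=\int_0^1\frac{1-u}{1+u(x-1)}\,du
\end{align*}
decreases in $x$ and equals $(e^2+1)/(e^2-1)^2>1/5$ at $x=e^2$.

Now let $i\notin A$. Then $2<\log L_i\le\log(1/t_i)$, so $t_i<e^{-2}$. By \eqref{eq:w}, $B_i\le L_if(\log L_i)$ with the convex function
\begin{align*}
f(u)=t_i\log(1+v_ie^u/t_i).
\end{align*}
We have $f(2)\le e^2v_i$ and $f(\log(1/t_i))=r_i$. By the definition of $\beta_i$, the inequality $f(u)\le\beta_i(u-1)$ holds at both ends of $[2,\log(1/t_i)]$. By convexity, it holds in between. Therefore $B_i\le\beta_iL_i(\log L_i-1)\le\beta_iF(L_i)$.
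\end{proof}

By \eqref{eq:identity} and $\E\vd=\vt$, we have $\mi(\vt)-\E\mi(\vd)=\E\kl(\vd W\Vert q)$. Apply Lemma~\ref{lem:key} at each channel output and integrate with respect to $q$. By \eqref{eq:Di} and \eqref{eq:out}, this gives the first bound of Prop.~\ref{prop:round}. The second follows by data processing and
\begin{align*}
\E\Bigl[d_i\log\frac{d_i}{t_i}\Bigr]\le t_i\log\frac{\E d_i^2}{t_i^2}=r_i,
\end{align*}
which is again Jensen's inequality under the weight $d_i/t_i$.\hfill$\square$

\subsection{Complexity}
Each step makes one more entry an integer, so one pass over $\vc$ with $O(n)$ arithmetic operations suffices.

Randomness can be removed. Keep a weighted list of vectors $\vc$, and in each round replace every non-integer vector by its two successors. Then use Carath\'eodory's elimination to shorten the list to at most $(n+1)(n+2)/2$ vectors with the same first and second moments. After at most $n$ rounds, the list describes a random $M$-type pmf that satisfies Lemma~\ref{lem:basic}, which is all we used. Thus polynomially many operations in $n$ produce, from $\vt$ and $M$ alone, $O(n^2)$ mappings of which the best meets the bound of Prop.~\ref{prop:round}.

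Minimizing $\kl(\vd\Vert\vt)$ does not give this guarantee. Let $n=2M+1$, let input $1$ produce output $0$, and let all other inputs produce output $1$. The pmf $\vt=(\frac12,\frac1{4M},\dotsc,\frac1{4M})$ achieves capacity. For given $d_1$, the least value of $\kl(\vd\Vert\vt)$ is $d_1\log(2d_1)+(1-d_1)\log4$. The minimizer therefore has $d_1\to2/e$, and its gap does not tend to zero. The right side of \eqref{eq:main} does.

\section{Convergence Rate}\label{sec:rate}
\subsection{A Bound for All Channels}
\begin{proposition}\label{prop:upper}
For $M\ge3$, we have $\beta_i\le1/(eM\log(M/e))$ for all $i$. Consequently, \eqref{eq:main} holds for every DIMC with $n$ inputs, and Algorithm~1 applied to a capacity-achieving $\vt$ achieves it in expectation.
\end{proposition}
\begin{proof}
Since $\log(M/e)\le M/e^2$, the claimed bound is at least $e/M^2$, which exceeds $10v_i$. Now let $t_i<e^{-2}$. If $t_i\le1/M$, use \eqref{eq:ri} and $\log(1/(et_i))\ge\log(M/e)$. If $t_i>1/M$, use that $x\log(1/(ex))$ increases on $(0,e^{-2}]$:
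\begin{align*}
\frac{r_i}{\log(1/(et_i))}\le\frac1{4M^2t_i\log(1/(et_i))}\le\frac1{4M\log(M/e)}.
\end{align*}
The last statement follows from Prop.~\ref{prop:round} with $D_i=C$.
\end{proof}

\subsection{The Worst Channels}
An input of probability $1/(eM)$ is hard to round in either direction, because $F(0)=F(e)=1$. We construct channels whose capacity-achieving pmf has many such entries.
\begin{proposition}\label{prop:lower}
For integers $2\le k<n\le eM$, there is a channel with $n$ inputs, $n$ outputs and $C\ge\log k$ such that
\begin{align*}
C-C_M\ge\frac{(n-k)C}{eM\log(eM)}.
\end{align*}
\end{proposition}
\begin{proof}
Inputs $1,\dotsc,k$ are received without error. An input $i>k$ is received as $i$ with probability $a$, and otherwise as a uniform element of $\{1,\dotsc,k\}$. Let $p=(n-k)/(eM)<1$. Set $t_i=(1-p)/k$ for $i\le k$ and $t_i=1/(eM)$ for $i>k$. Then
\begin{align*}
D_i=\begin{cases}
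\log\dfrac{k}{1-ap},&i\le k,\\[2mm]
a\log(eM)+(1-a)\log\dfrac{1-a}{1-ap},&i>k.
\end{cases}
\end{align*}
At $a=0$, the first value exceeds the second. At $a=1$ it does not, because $eM(1-p)=eM-n+k\ge k$. Choose $a\in(0,1]$ such that the values agree. Then $\vt$ achieves capacity, and $\log k\le C\le a\log(eM)$.

An output $i>k$ has probability $a/(eM)$ under $\vt$, and probability $ac_i/M$ under an $M$-type pmf $\vd=\vc/M$. By \eqref{eq:gap}, \eqref{eq:out} and $F\ge0$,
\begin{align*}
C-\mi(\vd)\ge\frac a{eM}\sum_{i>k}F(ec_i)\ge\frac{(n-k)a}{eM},
\end{align*}
since $F(ec)\ge1$ for all integers $c\ge0$. Finally, use $a\ge C/\log(eM)$.
\end{proof}

\subsection{Sharp Constants}
To match Prop.~\ref{prop:lower}, we must show that not all inputs can be rare. The following fact is due to Kumar and Manolakos \cite{km} for finite output alphabets, see also \cite{sf}. We include a proof that covers general outputs.
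\begin{lemma}\label{lem:max}
If $C>0$ and $\vt$ achieves capacity, then $t_i\le1-1/e$ for all $i$.
\end{lemma}
\begin{proof}
Since $C>0$, all $t_i<1$. Suppose $t_1>1-1/e$, and define on $[0,1/t_1]$
\begin{align*}
g(x)=F\Bigl(\frac{1-t_1x}{1-t_1}\Bigr)-F(x).
\end{align*}
The function $(1-t_1L_1)/(1-t_1)$ is a convex combination of the $L_i$ with $i\ne1$. Hence $\int g(L_1)\,dq\le C-C=0$. On the other hand, $g(1)=g'(1)=0$ and $g(0)>F(e)-1=0$. The second derivative
\begin{align*}
g''(x)=\frac{t_1^2}{(1-t_1)(1-t_1x)}-\frac1x
\end{align*}
increases and is positive at $1$. So $g$ is concave up to some $x_0<1$ and strictly convex after it, and therefore $g(x)>0$ for $x\ne1$. This forces $L_1=1$ almost surely and $C=D_1=0$, a contradiction.
\end{proof}

We can now state the main result. Let
\begin{align*}
\kappa_n=\max_{k\in\{2,\dotsc,n\}}(n-k)\log k.
\end{align*}
\begin{proposition}\label{prop:main}
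As $M\to\infty$, uniformly in $3\le n\le eM$,
\begin{align}
\rho(n,M)&=\frac{n-2}{eM\log M}\Bigl[1+O\Bigl(\frac1{\log M}\Bigr)\Bigr],\label{eq:rho}\\
G(n,M)&=\frac{\kappa_n}{eM\log M}\Bigl[1+O\Bigl(\frac{\log\log M}{\log M}\Bigr)\Bigr].\label{eq:G}
\end{align}
Algorithm~1, applied to any capacity-achieving pmf, achieves the upper bounds in expectation.
\end{proposition}
\begin{proof}
The lower bounds follow from Prop.~\ref{prop:lower}, with $k=2$ for \eqref{eq:rho} and with the maximizing $k$ for \eqref{eq:G}.

For $n>M^{1/4}$, the upper bounds follow from Prop.~\ref{prop:upper} and $C\le\log n$. Indeed, $n/(n-2)=1+O(M^{-1/4})$, and the choice $k=\lceil n/\log n\rceil$ shows that
\begin{align*}
\kappa_n\ge n\log n\,[1-O(\log\log M/\log M)].
\end{align*}

Now let $n\le M^{1/4}$. Call an input heavy if $t_i\ge M^{-1/2}$, and let $k$ be the number of heavy inputs. The other inputs have total probability at most $M^{-1/4}$. For large $M$, Lemma~\ref{lem:max} therefore gives $k\ge2$. Also, some $t_i$ is at least $(1-M^{-1/4})/k$, so \eqref{eq:Di} gives
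\begin{align}
C\le\log k+O(M^{-1/4})=[1+O(M^{-1/4})]\log k.\label{eq:Ck}
\end{align}
A heavy input has $\beta_i\le10v_i/t_i\le\frac52M^{-3/2}$. Using Prop.~\ref{prop:upper} for the other inputs, we obtain from Prop.~\ref{prop:round}
\begin{align*}
\frac{C-\E\mi(\vd)}C\le\frac{n-k}{eM\log(M/e)}+\frac52M^{-5/4}.
\end{align*}
With $k\ge2$, this proves \eqref{eq:rho}. Multiplying by $C$ and using \eqref{eq:Ck}, $C\le\log M$ and $\kappa_n\ge\log2$ proves \eqref{eq:G}.
\end{proof}

The remaining values of $n$ behave differently. For $n=2$, Lemma~\ref{lem:max} gives $t_1,t_2\ge1/e$, so $G(2,M)\le e/(2M^2)$ by Prop.~\ref{prop:round} and $r_i\le v_i/t_i$. For $n\ge eM$, we have $G(n,M)=\log(n/M)$. Here the noiseless channel gives the lower bound, and \eqref{eq:gap} with Prop.~\ref{prop:kl} below gives the upper bound.

\section{Relative Entropy and Cost Constraints}\label{sec:other}
\subsection{The Exact Worst-Case Relative Entropy}
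For the criterion of \cite{bocherer}, define
\begin{align*}
R(n,M)=\sup_{\vt}\;\min_{\vd\text{ $M$-type}}\kl(\vd\Vert\vt),
\end{align*}
where $\vt$ ranges over all pmfs with $n$ entries. For the reversed divergence $\kl(\vt\Vert\vd)$, Szewczyk \cite[Thm.~2]{szewczyk} found the worst case $\log(M/(M-n+1))$ for $n\le M$. Let $b_0=0$, $b_1=1$ and $b_k=k^k/(k-1)^{k-1}$ for $k\ge2$.
\begin{proposition}\label{prop:kl}
For all $n,M\ge1$,
\begin{align}
R(n,M)=\max_{k=1,2,\dotsc}\Bigl\{\log\frac{n-1+b_k}M+\frac kM\log\frac k{b_k}\Bigr\}.\label{eq:R}
\end{align}
This equals $\log(n/M)$ if $n\ge eM$. Otherwise,
\begin{align*}
\frac{n-1}{eM}\le R(n,M)\le\frac n{eM}.
\end{align*}
\end{proposition}
\begin{proof}
The minimum over $\vd$ is lower semicontinuous in $\vt$, so we may assume that all $t_i>0$. For $x>0$, let $\ell(x)$ be the minimum of $xF(c/x)$ over integers $c\ge0$. The increment from $c-1$ to $c$ is $\log(b_c/(ex))$, which increases with $c$, as in \cite{bocherer}. So $c$ is a minimizer exactly when $b_c\le ex\le b_{c+1}$. For a positive vector $\vx$ with sum $z$, put
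\begin{align*}
\Phi(\vx)=\sum_i\ell(x_i)-zF(M/z).
\end{align*}
For every $z>0$ and every $M$-type pmf $\vd=\vc/M$,
\begin{align*}
M\kl(\vd\Vert\vt)=\sum_izt_iF\Bigl(\frac{c_i}{zt_i}\Bigr)-zF\Bigl(\frac Mz\Bigr)\ge\Phi(z\vt).
\end{align*}
If $z$ is the $M$th smallest of the numbers $b_c/(et_i)$ with $c\ge1$ and $1\le i\le n$, counted with multiplicity, then minimizers $c_i$ can be chosen with sum $M$, and equality holds. Thus $MR(n,M)=\sup_{\vx}\Phi(\vx)$.

Vary one entry $x_i$ in an interval $b_c\le ex_i\le b_{c+1}$. There $\Phi$ equals a constant plus $M\log z-c\log x_i$. This is increasing if $c=0$, and it is always convex in $\log x_i$. So each entry can be moved to one of the points $b_k/e$, $k\ge1$, without decreasing $\Phi$. At these points, $\ell(b_1/e)=1/e$. For $k\ge2$, rounding $x=b_k/e\ge4/e$ to the nearest integer gives $\ell(x)\le1/(4x)\le e/16<1/(2e)$. In particular, $\Phi\le n/e$.

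If $n\ge eM$, all such vectors have $z\ge n/e\ge M$, where $zF(M/z)$ increases. It is then best to take all $x_i=1/e$, which gives $R=\log(n/M)$. If $n<eM$, the vector with $n-1$ entries $1/e$ and sum $M$ has $\Phi\ge(n-1)/e$. Vectors with two or more entries $b_k/e$, $k\ge2$, have $\Phi\le(n-2)/e+e/8$, which is smaller. In both cases, it suffices to consider $\vx=(1,\dotsc,1,b_k)/e$. Evaluating $\Phi$ there gives \eqref{eq:R}, and the maximum exists because $\Phi\to-\infty$ as $k\to\infty$.
\end{proof}

\subsection{Cost Constraints}
Give input $i$ a cost $\gamma_i$, and admit only pmfs with $\sum_id_i\gamma_i\le\Gamma$, where $\Gamma\ge\min_i\gamma_i$. Let $G_{\mathrm c}(n,M)$ be the supremum of $C-C_M$ over all DIMCs with $n$ inputs, all costs and all such $\Gamma$, with both $C$ and $C_M$ computed under the constraint. For fixed $n$, the logarithm now moves from the denominator to the numerator.
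\begin{proposition}\label{prop:cost}
For $M\ge3$ and $2\le n\le M$,
\begin{align*}
\frac{n/e+\log M-2}M\le G_{\mathrm c}(n,M)\le\frac{n/e+\log M+1}M.
\end{align*}
\end{proposition}
\begin{proof}
Order the inputs such that $\gamma_1\ge\dotsb\ge\gamma_n$, and let $\vt$ achieve the constrained capacity. By Prop.~\ref{prop:round} and \eqref{eq:ri}, some output $\vd$ of Algorithm~1 has $\mi(\vd)\ge C-n/(eM)$. Move mass $1/M$ from its first non-zero entry to entry $n$, and call the result $\vd'$. By Lemma~\ref{lem:basic}, $\sum_{i\le k}d_i'\le\sum_{i\le k}t_i$ for all $k$. Summation by parts shows that $\vd'$ costs no more than $\vt$.

Both $\vd$ and $\vd'$ are mixtures of a common pmf $\vd^\circ$, with weight $1-1/M$, and a point mass. Concavity gives $\mi(\vd')\ge(1-1/M)\mi(\vd^\circ)$. The chain rule gives $\mi(\vd)\le(1-1/M)\mi(\vd^\circ)+H_2(1/M)$, where $H_2$ is the binary entropy. The upper bound follows from $H_2(1/M)\le(\log M+1)/M$.

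For the lower bound, take the noiseless channel in which input $n$ is free and all other inputs cost $1$. Let $j=\lceil(n-1)/e\rceil$, so that $j\le n-1$ and $j/M\le1-1/e$. The function $\eta(u)=-(1-u)\log(1-u)$ increases on $[0,1-1/e]$. For $0<\Gamma<j/M$, an admissible $M$-type pmf puts mass at most $(j-1)/M$ on the costly inputs. Hence
\begin{align*}
C_M&\le\frac{j-1}M\log M+\eta(j/M),\\
C&\ge\Gamma\log\frac{n-1}\Gamma+\eta(\Gamma).
\end{align*}
Letting $\Gamma\uparrow j/M$ gives $MG_{\mathrm c}\ge\log M+j\log((n-1)/j)$. The function $x\log((n-1)/x)$ equals $(n-1)/e$ at $x=(n-1)/e$ and has slope at least $-1$ up to $x=n-1$. So its value at $j$ is at least $(n-1)/e-1>n/e-2$.
\end{proof}

\section{Equidistant Constellations for AWGN}\label{sec:awgn}
\subsection{Previous Results}
Consider $Y=\sqrt{\snr}\,X+N$ with $N\sim\mathcal N(0,1)$ and $\E X^2\le1$. The gap of $X$ is $\frac12\log(1+\snr)-\mi(X;Y)$. Abbe and Barron \cite{ab} achieve a gap of at most $\snr/M$ with $M$ equiprobable, unequally spaced points obtained from Gaussian quantiles. For equidistant points with a binomial pmf, their bound decays only as $1/\log M$. B\"ocherer \cite{bocherer} asks whether equidistant points with a non-uniform mapping can reach the rate $1/M$.

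\subsection{Our Result}
Few equidistant points suffice for this. We apply the quantizer of \cite{bocherer} to a discrete Gaussian pmf, whose channel output is nearly Gaussian by the argument used in lattice Gaussian coding \cite{lb}. As before, we measure the error at the output. Let
\begin{align*}
\sigma=\sqrt{1+\snr},\qquad\epsilon=\sigma/M,\qquad\lambda=\log(1/\epsilon).
\end{align*}
\begin{proposition}\label{prop:awgn}
There are absolute constants $K,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item Some $M$-type input of unit power on at most $K\sigma\log M$ equidistant points has a gap of at most $K\epsilon/\sqrt\lambda$.
\item If $\sigma^2\ge K\lambda$, then every $M$-type input of power at most one, on any constellation, has a gap of at least $\epsilon/(K\sqrt\lambda)$.
\end{enumerate}
\end{proposition}
For fixed $\snr>0$, part 1 gives a gap of $O(1/(M\sqrt{\log M}))$ with $O(\log M)$ points, where the constants depend on $\snr$. For large $M$, this is below $\snr/M$. In the range of part 2, arbitrary constellations can gain only a constant factor over this construction. We do not claim that part 1 is tight outside that range.

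\subsection{Proof of Proposition~\ref{prop:awgn}}
Write $\varphi_v$ for the density of $\mathcal N(0,v)$, and take $\epsilon_0$ small.

\emph{Part 1.} Let $\Delta=\lambda^{-1/2}$, $b=4\sigma^2$, $V=b+1$ and $q=\varphi_V$. Let $Z$ take values $x\in\Delta\mathbf Z$ with probabilities proportional to $\varphi_b(x)$, and let $\tilde q$ be the density of $Z+N$. For $v\ge4/5$ and real $m$, Poisson summation gives
\begin{align*}
\Bigl|\Delta\sum_{x\in\Delta\mathbf Z}\varphi_v(x-m)-1\Bigr|\le2\sum_{k\ge1}e^{-2\pi^2k^2v\lambda}=O(\epsilon^2).
\end{align*}
Since $\varphi_b(x)\varphi_1(y-x)=q(y)\varphi_{b/V}(x-by/V)$, it follows that $\tilde q=(1+O(\epsilon^2))q$ uniformly.

Define an $M$-type variable $U$ by rounding the distribution function of $Z$ to the nearest multiple of $1/M$, with ties rounded up. Let $p$ be the density of $U+N$. The two distribution functions differ by at most $1/(2M)$, so integration by parts gives
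\begin{align}
|p-\tilde q|\le\frac1{2M}\int|\varphi_1'|\le\frac1M.\label{eq:close}
\end{align}
Rounding a non-negative number to the nearest integer at most doubles it. So each tail probability of $U$ is at most twice that of $Z$. A non-zero tail probability of $U$ is at least $1/M$, hence $|U|=O(\sigma\sqrt{\log M})$, and $U$ lies on $O(\sigma\log M)$ consecutive grid points. Adding $N$ preserves the comparison of tails, so
\begin{align}
\int_{|y|>u}p\le3\int_{|y|>u}q\quad\text{for all }u\ge0.\label{eq:tails}
\end{align}

Define $y_0>0$ by $q(y_0)=1/M$. Then $y_0^2/V=2\lambda+O(1)$, and $\omega:=V/(My_0)=\Theta(\epsilon/\sqrt\lambda)$. For $|y|\le y_0$, we have $1/(Mq(y))\le e^{-(y_0-|y|)y_0/(2V)}$. With \eqref{eq:close}, this gives
\begin{align*}
\int_{|y|\le y_0}qF(p/q)\le\int_{|y|\le y_0}\frac{(p-q)^2}q\le8\omega+O(\epsilon^4).
\end{align*}
For $|y|>y_0$, \eqref{eq:close} gives $p\le3/M$, so $qF(p/q)\le q+p\log(3/(Mq))$. The logarithm is positive and increases with $|y|$. By \eqref{eq:tails} and the substitution $u=(y^2-y_0^2)/(2V)$,
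\begin{align*}
\int_{|y|>y_0}qF(p/q)\le2\omega\int_0^\infty(1+3\log3+3u)e^{-u}\,du.
\end{align*}
Altogether, $\kl(p\Vert q)=O(\epsilon/\sqrt\lambda)$.

It remains to normalize the power. With $s=\E U^2$,
\begin{align*}
\kl(p\Vert q)=\kl(p\Vert\varphi_{1+s})+\kl(\varphi_{1+s}\Vert\varphi_V).
\end{align*}
The last term is thus small, which forces $1+s\ge V/4$ and so $s\ge\snr$. Let $X=U/\sqrt s$. Multiplying by $\sqrt{\snr/s}$ and adding independent Gaussian noise of variance $1-\snr/s$ turns $p$ into the density $p_Y$ of $Y$, and it turns $\varphi_{1+s}$ into $\varphi_{\sigma^2}$. The gap of $X$ equals $\kl(p_Y\Vert\varphi_{\sigma^2})$, which is at most $\kl(p\Vert\varphi_{1+s})\le\kl(p\Vert q)$ by data processing.

\emph{Part 2.} Now let $q=\varphi_{\sigma^2}$. The output density has the form $p(y)=\frac1M\sum_{j=1}^M\varphi_1(y-u_j)$, and by the power constraint the gap is at least $\kl(p\Vert q)$. Define $y_1>0$ by $q(y_1)=\varphi_1(3)/(3M)$, and let $J=[y_1,y_1+\sigma^2/y_1]$. Then $y_1^2/\sigma^2=2\lambda+O(1)$ and $\int_Jq=\Theta(\epsilon/\sqrt\lambda)$. For $y\in J$, we have $(y+1)/\sigma^2=O(K^{-1/2})$. So $q(y\pm1)/q(y)\in[3/4,4/3]$ if $K$ is large.

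Fix $y\in J$ and suppose that $p/q\in[1/2,2]$ at all three points $y-1$, $y$, $y+1$. Then $p(y)<\varphi_1(3)/M$, so $|y-u_j|>3$ for all $j$. The identity
\begin{align*}
\varphi_1(u-1)+\varphi_1(u+1)=2e^{-1/2}\cosh(u)\varphi_1(u)
\end{align*}
gives $p(y-1)+p(y+1)\ge12p(y)\ge6q(y)$. But this sum is at most $\frac{16}3q(y)$, a contradiction. Hence $qF(p/q)\ge\frac34F(\frac12)q(y)$ at one of the three points. Integrating over $y\in J$ gives $3\kl(p\Vert q)\ge\frac34F(\frac12)\int_Jq$, which proves the claim.\hfill$\square$

\subsection{Conclusions}
For fixed $n\ge3$, three worst cases have three different orders. The gap to capacity has order $1/(M\log M)$, the relative entropy to the target has order $1/M$, and the gap under a cost constraint has order $(\log M)/M$. Unbiased rounding achieves the leading constant of the first and, after moving one symbol, of the third. The exact values of $G(n,M)$ and $\rho(n,M)$ for finite $M$ and $3\le n<eM$ are not determined here.

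\end{document}
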